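\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\hth}{\hat\theta}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Recursive Parameter Estimation:\\ Global Convergence without Loss of Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can an estimator that keeps only its current value, and corrects it by a small step after each observation, be both consistent from every starting point and asymptotically efficient? We show that such an estimator exists in every regular identifiable i.i.d.\ model, and in a wide class of ergodic models, however many local maxima the likelihood has. The Lipschitz constants of its estimating functions may grow arbitrarily slowly. If they are bounded by $\Lambda$, a false maximum of the likelihood forces a loss of efficiency of order $1/\Lambda$, and this order is attained when the score is bounded and smooth.
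\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be i.i.d.\ observations with density $f(\theta,x)$, $\theta\in\R^m$, score $l(\theta,x)$ and Fisher information $i(\theta)$. In general the maximum likelihood estimator (MLE) has to be recomputed from the whole sample whenever an observation arrives. Its classical substitute is the recursion
\begin{equation}\label{ml}
\hth_t=\hth_{t-1}+\frac1t\,i^{-1}(\hth_{t-1})\,l(\hth_{t-1},X_t).
\end{equation}
When \eqref{ml} converges to $\theta$, it is asymptotically efficient under the usual smoothness conditions. But on average it climbs the expected log-likelihood, and it can stop at a false local maximum.

One may try other estimating functions, and consider
\begin{equation}\label{rec}
\hth_t=\hth_{t-1}+\frac1t\,\psi_t(\hth_{t-1},Z_t),\qquad t\ge1,
\end{equation}
where $Z_t=X_t$ or, for dependent data, $Z_t=(X_{t-q},\dots,X_t)$. These are the procedures of Sharia \cite{Sh1,Sh2}, with a non-random normalising matrix absorbed in $\psi_t$. The only quantity passed from one step to the next is the estimate. In \cite{Sh1}, convergence from an arbitrary starting point is proved under global conditions of Lyapunov type. The basic one, called (C1) there, is
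\begin{equation}\label{C1}
(v-\theta)^TE_\theta\{\psi_t(v,Z_t)\mid\cF_{t-1}\}<0\qquad\mbox{for all }v\ne\theta .
\end{equation}
Such conditions can be checked for given functions $\psi_t$, but they do not tell us whether suitable functions exist. In Section 4.3 we give a smooth model on three points in which no unbiased estimating function satisfies \eqref{C1} for every $\theta$. So the question is: for which models is there a procedure \eqref{rec} that converges globally and is efficient?

Efficient recursions go back to Sakrison \cite{Sak} and to Nevel'son and Khas'minskii \cite{NK}, who impose global conditions on the mean step. Fabian \cite{Fab} weakened these conditions by using a second, consistent estimator to lead the recursion to the right maximum. Auxiliary estimators remain the standard remedy. They can supply the moving truncations of \cite{Sh3}, and they appear as the pilot in \cite{Ng} and as the first stage in \cite{Bin}. Gerber and Heine \cite{GH} treat multimodal likelihoods by maintaining a set of candidate values. Annealing, as in Gelfand and Mitter \cite{GM}, needs no extra state, but the added noise destroys the $\sqrt t$ rate (Pelletier \cite{Pel}). We know of no general result that obtains global convergence and efficiency within the class \eqref{rec}.

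There is a reason to doubt that this is possible. Efficiency at $v$ forces $\psi_t(v,\cdot)$ to be close, on average over $t$, to $i^{-1}(v)l(v,\cdot)$. Any $v$ may be the true value, so an efficient procedure must resemble \eqref{ml} everywhere, including at the false maxima.

We show that it is possible nevertheless, and that for regular i.i.d.\ models identifiability is the only condition needed. The averaging in the above argument takes place at a \emph{fixed} $v$. We alter the estimating function only in a thin spherical shell, which contracts as time goes on. A fixed point lies in the shell for a negligible fraction of the time, so efficiency is not affected. A wrong estimate, however, is caught by the shell and travels with it. The force that holds it there comes from the disagreement between the data and the fitted model, and it vanishes only at the true value.

Several ingredients have relatives elsewhere. Dependence on time removes obstructions in feedback stabilisation (Sontag and Sussmann \cite{SS}, Coron \cite{Cor}) and in testing with finite memory (Cover \cite{Cov}). A dense search is used in adaptive control by M{\aa}rtensson \cite{Mar}, and transport by a travelling potential is familiar in physics (Reimann \cite{Rei}). We also use the ODE method of stochastic approximation, and the principle that an attainable attractor traps a recursion with positive probability (see \cite{Ben,KY}). The versions we need are proved below.

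Section 2 contains the model and the assumptions. In Section 3 we prove the existence theorem, and find how much efficiency is lost when the Lipschitz constants of the $\psi_t$ are bounded. Section 4 treats i.i.d.\ and Markov models and an explicit example. Three auxiliary lemmas are proved in Appendix A.

\section{Basic model, notation and assumptions}

Let $Z_1,Z_2,\dots$ be observations adapted to a filtration $(\cF_t)_{t\ge0}$, with distribution $P^\theta$, $\theta\in\R^m$. We assume that $(Z_t)$ is stationary and ergodic under each $P^\theta$. The law of $Z_1$ is $Q_\theta$. We write $Q_\theta h=\int h\,dQ_\theta$ and $\|h\|_\theta^2=Q_\theta|h|^2$.

The Euclidean and operator norms are denoted by $|\cdot|$, the identity matrix by $\one$, and the ball $\{|v|\le R\}$ by $B_R$. A dot means differentiation in the parameter, and gradients are row vectors.

By a \emph{procedure} we mean a recursion \eqref{rec} with a non-random initial value and non-random measurable functions $\psi_t$ such that
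$$
E_\theta\{\psi_t(\theta,Z_t)\mid\cF_{t-1}\}=0\qquad\mbox{for all }\theta\mbox{ and }t.
$$
We put $\Delta_t=\hth_t-\theta$.

Let $\cS$ be the class of real functions $g(v,z)$ with two properties. The map $v\mapsto g(v,\cdot)$ is continuously differentiable from $\R^m$ into the bounded measurable functions with the supremum norm, and $E_\theta\{g(\theta,Z_t)\mid\cF_{t-1}\}=0$ for all $\theta$ and $t$. Our assumptions are the following.

\begin{description}
\item[(A1)] For every bounded measurable $h$, the function $\theta\mapsto Q_\theta h$ is continuous, and for every $R$,
$$
\sup_{\theta\in B_R}E_\theta\Big|\frac1t\sum_{s=1}^th(Z_s)-Q_\theta h\Big|\to0 .
$$
\item[(A2)] There are $g_1,g_2,\ldots\in\cS$ such that, whenever $v\ne\theta$, we have $Q_\theta g_j(v,\cdot)\ne0$ for some $j$.
\item[(A3)] There is an $\R^m$-valued function $l(\theta,z)$ whose components lie in the closed linear span of the $g_j(\theta,\cdot)$ in $L^2(Q_\theta)$, such that
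\begin{equation}\label{ident}
Q_\theta\dot g_j(\theta,\cdot)=-Q_\theta\{g_j(\theta,\cdot)\,l^T(\theta,\cdot)\},\qquad j\ge1 .
\end{equation}
The matrix $i(\theta)=Q_\theta\{l(\theta,\cdot)l^T(\theta,\cdot)\}$ is continuous and non-singular.
\end{description}

In the examples $l$ is the likelihood score. An i.i.d.\ model on a space with a countably generated $\sigma$-field is called \emph{regular} if $\theta\mapsto\sqrt{f(\theta,\cdot)}$ is continuously differentiable in $L^2(\mu)$, with derivative $\frac12l^T\sqrt f$, and $i(\theta)$ is non-singular. Here $\mu$ is the dominating measure. Every regular identifiable model satisfies (A1)--(A3); see Section 4.1.

Put $\vf(\theta,z)=i^{-1}(\theta)l(\theta,z)$. We measure the loss of efficiency by the \emph{defect}
$$
d(\theta)=\lim_{M\to\infty}\limsup_{t\to\infty}
E_\theta\min\Big\{M,\ \Big|\sqrt t\,\Delta_t-\frac1{\sqrt t}\sum_{s=1}^t\vf(\theta,Z_s)\Big|^2\Big\}.
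$$
When the MLE has its usual expansion, $d(\theta)=0$ means that $\hth_t$ is asymptotically equivalent to it. For a regular asymptotically linear estimator in the i.i.d.\ case, with covariance $\Sigma$, the defect is $\tr(\Sigma-i^{-1}(\theta))$.

\medskip\noindent
{\bf Convention.} {\it Probability statements refer to $P^\theta$ unless another measure is named. The letter $C$ denotes constants that may change from line to line.}

\section{Main results}

\begin{Th}
Suppose that (A1)--(A3) hold, and let $\Lambda_t$ be any positive numbers with $\Lambda_t\to\infty$. There are functions $\psi_t$, with components in $\cS$ and
\begin{equation}\label{growth}
|\psi_t(v,z)|\le\Lambda_t,\qquad|\dot\psi_t(v,z)|\le\Lambda_t\qquad\mbox{for all }v,z,
\end{equation}
such that for every $\theta\in\R^m$ and every initial value, the estimator \eqref{rec} satisfies $\hth_t\to\theta$ a.s.\ and
\begin{equation}\label{eff}
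\sqrt t\,(\hth_t-\theta)=\frac1{\sqrt t}\sum_{s=1}^ti^{-1}(\theta)\,l(\theta,Z_s)+o_P(1)\ \Rightarrow\ N(0,i^{-1}(\theta)).
\end{equation}
\end{Th}

\begin{rem}{\rm
Nothing is assumed about the shape of the likelihood or its behaviour at infinity, and the MLE need not exist. The procedure uses no projection, randomisation or auxiliary estimator.

A recursion with arbitrary measurable $\psi_t$ could hide other statistics in the remote digits of $\hth_t$. The bound \eqref{growth} rules out this device. If, say, $\Lambda_t=\log\log t$ for large $t$, then changing $\hth_n$ by $\delta$ changes $\hth_{2n}$ by at most $\delta\log2n$.
}\end{rem}

The next theorem shows that the requirement $\Lambda_t\to\infty$ cannot be dropped. Consider a regular identifiable i.i.d.\ model. Fix a ball $B=B_R$ and a function $F\ge1$ with $\sup_{\theta\in B}Q_\theta F^2<\infty$. A procedure is \emph{of class $\Lambda$} if, for all $t$, all $x$ and all $v,v'\in B$,
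$$
|\psi_t(v,x)|\le\Lambda F(x),\qquad|\psi_t(v,x)-\psi_t(v',x)|\le\Lambda F(x)|v-v'| .
$$
The presence of a false maximum is expressed by the following condition.

\begin{description}
\item[(M)] The laws $Q_\theta$ are mutually absolutely continuous. For some $\theta_0\in B$, the function
$$\cL(v)=E_{\theta_0}\log\{f(v,X_1)/f(\theta_0,X_1)\}$$
is $C^2$ near an interior point $v_0\ne\theta_0$ of $B$, and has a non-degenerate local maximum at $v_0$. For $v$ near $v_0$, $\dot\cL^T(v)=E_{\theta_0}l(v,X_1)$ and $\|f(\theta_0,\cdot)/f(v,\cdot)\|_v$ is bounded.
\end{description}

\begin{Th}
Let the model be i.i.d., regular and identifiable.
\begin{description}
\item[(a)] Under (M), there is $c>0$ such that, for every $\Lambda\ge1$, every procedure of class $\Lambda$ that is consistent at $\theta_0$ satisfies
$$\sup_{\theta\in B}d(\theta)\ge c/\Lambda .$$
If in addition $\psi_t$ does not depend on $t$, then $\sup_{\theta\in B}d(\theta)\ge c$.
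\item[(b)] Suppose that the components of $\vf$ belong to $\cS$. There is $C$ such that, for every large $\Lambda$, some procedure of class $\Lambda$ is strongly consistent for all $\theta\in B$ and all initial values, and satisfies
$$\sup_{\theta\in B}d(\theta)\le C/\Lambda .$$
\end{description}
\end{Th}

\begin{rem}{\rm
Thus a false maximum costs a fixed amount of efficiency if the estimating function does not depend on time, as in Corollary 4.1 of \cite{Sh1}. The cost falls to order $1/\Lambda$ if it may depend on time, and to zero if $\Lambda$ may grow.
}\end{rem}

Theorem 3.1 and Theorem 3.2(b) will be derived from one construction, which we now describe.

A \emph{gain} is a $C^\infty$ function $A(\tau,v)$ on $[1,2]\times\R^m$, with compact support, whose values are $m\times N$ matrices for some $N$. Write $g=(g_1,\dots,g_N)^T$ and $u(\theta,v)=Q_\theta g(v,\cdot)$. We can always increase $N$ by appending zero columns to $A$. By (A1), $u$ and its derivative in $v$ are jointly continuous. Also $u(\theta,\theta)=0$.

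Divide time into \emph{blocks} $(n,2n]$, where $n$ is a power of 2. To \emph{use} $A$ on such a block is to put
\begin{equation}\label{use}
\psi_t(v,z)=A(t/n,v)\,g(v,z),\qquad n<t\le2n .
\end{equation}
For large $n$, the estimate $\hth_t$ then stays close to $v(t/n)$, where
\begin{equation}\label{ode}
\tau\,\frac{dv}{d\tau}=A(\tau,v)\,u(\theta,v),\qquad1\le\tau\le2,
\end{equation}
and $v(1)=\hth_n$. Lemma A2 makes this precise in terms of an error $e_n(A,\theta)$. Note that $\theta$ is a rest point of \eqref{ode} for every gain.

The following lemma is the key step. It constructs the contracting shell.

\begin{Lemma}
Let $a$ be a gain that does not depend on $\tau$. Let $c\in\R^m$ and $0<r_1<r_0$, and let $\Theta_0$ be a compact subset of $\{\theta:|\theta-c|<r_1\}$. There is a constant $C$ such that for every $h\in(0,1]$ one can find a gain $w$ with the following properties.
\begin{description}
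\item[(i)] $w(\tau,v)=0$ for $|v-c|\le r_1$. Also $|w|\le C$ and $|\dot w|\le C/h$, and for each $v$ the set $\{\tau:w(\tau,v)\ne0\}$ lies in an interval of length $h/(r_0-r_1)$.
\item[(ii)] If $\theta\in\Theta_0$ and $A=a+w$, then every solution of \eqref{ode} with $|v(1)-c|\le r_0$ satisfies $|v(2)-c|\le r_1+h$.
\end{description}
\end{Lemma}

\noindent{\bf Proof.}
The annulus $S=\{r_1\le|v-c|\le r_0+1\}$ is disjoint from $\Theta_0$. By (A2) and compactness, there are $N$ and $\eta>0$ such that
\begin{equation}\label{signal}
\max_{j\le N}|u_j(\theta,v)|\ge2\eta\qquad\mbox{for }\theta\in\Theta_0,\ v\in S .
\end{equation}
Let $b_0$ be the supremum of $|a(v)u(\theta,v)|$ over $\theta\in\Theta_0$ and all $v$. Fix $K$ with $K\eta>b_0+2r_0$.

Let $J$ be a positive integer, to be chosen shortly. Take a smooth function $p:\R\to\R^N$, supported in $(0,J)$, with $|p|\le1$. We require that in each interval $(\nu-1,\nu)$, $\nu=1,\dots,J$, it takes all the values $\pm e_1,\dots,\pm e_N$, where $e_j$ are the coordinate vectors. Put
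$$
r(\tau)=r_0-(\tau-1)(r_0-r_1),\qquad y(\tau,v)=\frac Jh\big(|v-c|-r(\tau)\big),
$$
$$
w(\tau,v)=-K\,\frac{v-c}{|v-c|}\;p^T(y(\tau,v)).
$$
This gain vanishes outside the shell $r(\tau)<|v-c|<r(\tau)+h$, which lies in $S$.

Solutions of \eqref{ode} move only within the union of $S$ and the support of $a$. Since $|p|\le1$, their speed has a bound that depends on neither $h$ nor $J$. Hence we can fix $J$, independently of $h$, so that along any solution, and for any $\theta\in\Theta_0$, the vector $u(\theta,v(\tau))$ varies by at most $\eta$ over time $1/J$. With this $J$ and $p$, property (i) is immediate.

To prove (ii), write $y(\tau)=y(\tau,v(\tau))$ and $\tau_\nu=1+\nu/J$. We show by induction that $y(\tau_\nu)\le\nu$. This holds for $\nu=0$. Suppose that $y(\tau_{\nu-1})\le\nu-1$ but $y(\tau_\nu)>\nu$. Then the solution visits the shell during $[\tau_{\nu-1},\tau_\nu]$. By \eqref{signal} and the choice of $J$, there is $e\in\{\pm e_1,\dots,\pm e_N\}$ such that $e^Tu(\theta,v(\tau))\ge\eta$ throughout this interval.

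Choose $y^*\in(\nu-1,\nu)$ with $p(y^*)=e$. At the first time in the interval at which $y=y^*$, we must have $dy/d\tau\ge0$. But at that time
$$
\frac hJ\,\frac{dy}{d\tau}\le\frac{b_0-K\eta}{\tau}+r_0-r_1<0 .
$$
This contradiction completes the induction. Finally, $y(2)\le J$ is the assertion (ii). $\diamondsuit$

\medskip
Call $(R,\ve,a,\rho)$ \emph{admissible} if $R>0$, $\ve,\rho\in(0,1]$, $a$ is a gain that does not depend on $\tau$, and for all $\theta\in B_R$,
\begin{equation}\label{adm1}
\ve\tr i(\theta)\le\tfrac1{100},\qquad\|a(\theta)g(\theta,\cdot)-\vf(\theta,\cdot)\|_\theta^2\le\ve/4,
\end{equation}
\begin{equation}\label{adm2}
(v-\theta)^Ta(v)u(\theta,v)\le-\tfrac12|v-\theta|^2\qquad\mbox{for }|v-\theta|\le\rho .
\end{equation}
By Lemma A1, such $a$ and $\rho$ exist for every $R$ and every small $\ve$.

Let admissible quadruples $(R_k,\ve_k,a_k,\rho_k)$, $k\ge1$, be given, with $R_k$ non-decreasing, together with \emph{targets} $c_k\in B_{R_k}$. For $k=1,2,\dots$ in turn, we define two gains by applying Lemma 3.1 with $a=a_k$.

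The first gain, $w_k'$, brings the estimate in from afar. Choose $T_k\ge k+R_k+1$ so that all gains with index less than $k$ vanish for $|v|>T_k-1$, and take
$$
c=0,\qquad r_0=T_k,\qquad r_1=R_k+1,\qquad\Theta_0=B_{R_k},\qquad h=1 .
$$
The second gain, $w_k$, carries it towards the target. Take
$$
c=c_k,\qquad r_0=2R_k+3,\qquad r_1=\rho_k/5,\qquad\Theta_0=\{|\theta-c_k|\le\rho_k/10\},
$$
and $h=h_k\le\rho_k/10$ so small that
\begin{equation}\label{thin}
\int_1^2\|w_k(\tau,\theta)g(\theta,\cdot)\|_\theta^2\,d\tau\le\ve_k/4\qquad\mbox{for }\theta\in B_{R_k}.
\end{equation}
This is possible because, by (i), the integral is $O(h)$.

Let $n_k$ be powers of 2 with $n_{k+1}>4n_k$, and call $(n_k,n_{k+1}]$ \emph{stage $k$}. Use $a_k+w_k'$ on its first block, $a_k+w_k$ on its second block, and $a_k$ on all its other blocks. Put $\psi_t=0$ for $t\le n_1$. Note that the gains do not depend on the $n_k$.

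\begin{Th}
Suppose that (A1)--(A3) hold. The $n_k$ can be chosen, larger than any prescribed numbers, so that the following is true. If $\theta\in\bigcup_kB_{R_k}$ and $|\theta-c_k|\le\rho_k/10$ for infinitely many $k$, then for every initial value $\hth_t\to\theta$ a.s., and
$$
d(\theta)\le C(\theta)\limsup_{k\to\infty}\ve_k .
$$
The function $C(\theta)$ depends only on $i(\theta)$ and is locally bounded.
\end{Th}

\noindent{\bf Proof.}
\emph{Step 1: choice of the $n_k$.}
Consider the three functions $\Psi(\tau,v,z)=A(\tau,v)g(v,z)$ given by the gains of stage $k$. Let $L_k\ge1$ bound $|\Psi|$ and $|\dot\Psi|$ everywhere. Choose $0<\delta_k\le\min(\rho_k/2,1/k)$ so that
\begin{equation}\label{mod}
|\dot\Psi(\tau,v,z)-\dot\Psi(\tau,v',z)|\le1/k\qquad\mbox{whenever }|v-v'|\le\delta_k .
\end{equation}
Put $\omega_k=\delta_ke^{-2L_k}/10$. Then $\omega_k\le\rho_k/10$ and $\omega_k(1+L_k)\le1/k$.

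Set $n_0=1$ and $a_0=0$. Given $n_{k-1}$, Lemma A2 provides a power of two $n_k'\ge4n_{k-1}$ such that, for every $\theta\in B_{R_k}$, with probability at least $1-2^{-k}$,
\begin{equation}\label{good}
e_n(A,\theta)\le\omega_k\quad\mbox{for all }n\ge n_k',\quad A\in\{a_{k-1},\,a_k,\,a_k+w_k',\,a_k+w_k\}.
\end{equation}
Now take $n_k\ge\max(n_k'/\omega_k^2,\ kL_k^4)$ so large that, on every block of stage $k$,
\begin{equation}\label{close}
\frac1n\sum_{n<t\le2n}\|\psi_t(\theta,\cdot)-\vf(\theta,\cdot)\|_\theta^2\le2\ve_k\qquad\mbox{for }\theta\in B_{R_k}.
\end{equation}
This holds for all large $n_k$. Indeed, the left side is a Riemann sum that converges uniformly on $B_{R_k}$. Its limit is at most $\ve_k$ by \eqref{adm1} and \eqref{thin}, since $w_k'$ vanishes on $B_{R_k}$.

Fix $\theta$ as in the theorem. By the Borel--Cantelli lemma, a.s.\ \eqref{good} holds for all large $k$. From now on we consider only such $k$, and we assume also that $\theta\in B_{R_k}$ and $k\ge|\hth_0|$.

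\medskip\noindent
\emph{Step 2: the estimate is brought close to $\theta$.}
Since $n_k\ge L_k$, no step is longer than 1. The estimate moves only when it lies in the support of the current gain. Therefore $|\hth_{n_k}|\le T_k$. Lemma 3.1(ii) and \eqref{good} give $|\hth_{2n_k}|\le R_k+3$, and so $|\hth_{2n_k}-c_k|\le2R_k+3$.

If $|\theta-c_k|\le\rho_k/10$, a second application of the lemma gives
\begin{equation}\label{caught}
|\Delta_{4n_k}|\le\frac{\rho_k}5+h_k+\omega_k+\frac{\rho_k}{10}\le\frac{\rho_k}2 .
\end{equation}
By assumption, this happens for arbitrarily large $k$.

\medskip\noindent
\emph{Step 3: later stages do not carry it away.}
Suppose that $|\Delta_{4n_k}|\le\rho_k/2$. On a block that uses $a_k$ and starts with $|\Delta_n|\le\rho_k$, \eqref{adm2} gives $|v(\tau)-\theta|\le\tau^{-1/2}|\Delta_n|$. Hence
\begin{equation}\label{contr}
|\Delta_t|\le(n/t)^{1/2}|\Delta_n|+e_n(a_k,\theta),\qquad n\le t\le2n .
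\end{equation}
Since $e_n\le\rho_k/10$, we have $|\Delta_n|\le\rho_k/2$ at all the remaining block ends of stage $k$. From time $n_{k+1}'$ on, we also have $e_n(a_k,\theta)\le\omega_{k+1}$. Write $\omega=\omega_{k+1}$ and $L=L_{k+1}$. Iterating \eqref{contr},
$$
|\Delta_{n_{k+1}}|\le\frac12\Big(\frac{n_{k+1}'}{n_{k+1}}\Big)^{1/2}+\frac{\omega}{1-2^{-1/2}}\le4\omega .
$$
In stage $k+1$, the right side of \eqref{ode} is $L$-Lipschitz and vanishes at $\theta$. So $|\Delta_t|\le e^L|\Delta_n|+\omega$ on each block. It follows that $|\Delta_t|\le6e^{2L}\omega$ on the first two blocks. By \eqref{contr}, the same bound holds at all later block ends of the stage, and $|\Delta_t|\le7e^{2L}\omega\le\delta_{k+1}$ throughout the stage. In particular $|\Delta_{4n_{k+1}}|\le\rho_{k+1}/2$, and the argument can be repeated.

Together with \eqref{caught}, this shows that a.s., for all large $k$,
\begin{equation}\label{stay}
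|\Delta_t|\le\delta_k\qquad\mbox{for }n_k\le t\le n_{k+1}.
\end{equation}
Thus $\hth_t\to\theta$ a.s.

\medskip\noindent
\emph{Step 4: the defect.}
Let $\bar\ve=\limsup\ve_k$ and $M_t=\sum_{s\le t}\psi_s(\theta,Z_s)$. By (A3), $\vf(\theta,Z_s)$ is an $L^2$ limit of martingale differences, so it is a martingale difference. Summing \eqref{close} over the blocks, we obtain
\begin{equation}\label{mart}
E_\theta\Big|M_t-\sum_{s\le t}\vf(\theta,Z_s)\Big|^2\le(4\bar\ve+o(1))\,t .
\end{equation}
It remains to bound $Y_t=t\Delta_t-M_t$. Put
$$
H_t=\one+Q_\theta\dot\psi_t(\theta,\cdot),\qquad\xi_t=\dot\psi_t(\theta,Z_t)-Q_\theta\dot\psi_t(\theta,\cdot).
$$
By \eqref{rec}, \eqref{mod} and \eqref{stay}, in stage $k$ we have
\begin{equation}\label{Y}
Y_t-Y_{t-1}=\Delta_{t-1}+\psi_t(\hth_{t-1},Z_t)-\psi_t(\theta,Z_t)=(H_t+\xi_t+\gamma_t)\Delta_{t-1},
\end{equation}
where $|\gamma_t|\le1/k$.

Since $u(\theta,\theta)=0$, the term containing $\dot A$ does not contribute to $H_t$. So \eqref{ident} gives $H_t=-Q_\theta\{(\psi_t-\vf)l^T\}$, all functions being evaluated at $\theta$. By \eqref{close} and the Cauchy--Schwarz inequality,
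\begin{equation}\label{H}
\frac1n\sum_{n<t\le2n}|H_t|\le\big(2\ve_k\tr i(\theta)\big)^{1/2}.
\end{equation}

To treat $\xi_t$, fix a block $(n,2n]$ and put $V_t=n^{-1}\sum_{n<s\le t}\xi_s$. By \eqref{good}, $|V_t|\le\omega_k$. Summation by parts gives
$$
\sum_{n<s\le t}\xi_s\Delta_{s-1}=nV_t\Delta_t-\sum_{n<s\le t}\frac ns\,V_s\,\psi_s(\hth_{s-1},Z_s).
$$
In the last sum replace $\hth_{s-1}$ by $\theta$, and then $V_s$ by $V_{s-1}$. Since $|V_s-V_{s-1}|\le2L_k/n$, we get
\begin{equation}\label{xi}
\Big|\sum_{n<s\le t}\xi_s\Delta_{s-1}\Big|\le\omega_k(1+L_k)\,n\max_{n\le s\le2n}|\Delta_s|+W_n,
\end{equation}
where
$$
W_n=2L_k^2+\max_{n<t\le2n}\Big|\sum_{n<s\le t}\frac ns\,V_{s-1}1_{\{|V_{s-1}|\le\omega_k\}}\psi_s(\theta,Z_s)\Big| .
$$
The sum here is a martingale. By Doob's inequality, the $L^2$ norm of $W_n$ is at most $2L_k^2+2\omega_kL_k\sqrt n=o(\sqrt n)$. Set $W_n=0$ for $n<n_1$.

Let $\bar Y_j$ and $\bar M_j$ be the maxima of $|Y_t|$ and $|M_t|$ over $t\le2^j$. For $n=2^j$ we have $n\max_{n\le s\le2n}|\Delta_s|\le\bar Y_{j+1}+\bar M_{j+1}$. By \eqref{adm1}, we can take $\beta$ with $(2\bar\ve\tr i(\theta))^{1/2}<\beta\le1/5$. Then \eqref{Y}--\eqref{xi} show that a.s., for all large $j$,
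$$
\bar Y_{j+1}\le\bar Y_j+\beta(\bar Y_{j+1}+\bar M_{j+1})+W_{2^j}.
$$
Consequently, for some a.s.\ finite random variable $\Xi$,
$$
\bar Y_j\le(5/4)^j\,\Xi+\sum_{\nu<j}(5/4)^{j-\nu}\big(\beta\bar M_{\nu+1}+W_{2^\nu}\big).
$$
Since $5/4<\sqrt2$, the first term is $o(2^{j/2})$ a.s. By \eqref{mart} and Doob's inequality, $E_\theta\bar M_j^2\le8(\tr i^{-1}(\theta)+4+o(1))2^j$. So the second term has $L^2$ norm at most $(C(\theta)\beta+o(1))2^{j/2}$. Together with \eqref{mart}, this gives $d(\theta)\le C(\theta)(\beta^2+\bar\ve)$. Let $\beta$ decrease to $(2\bar\ve\tr i(\theta))^{1/2}$. $\diamondsuit$

\bigskip\noindent{\bf Proof of Theorem 3.1.}
For each $R=1,2,\dots$, take an admissible quadruple $(R,\ve,a,\rho)$ with $\ve\le1/R$, and a finite $\rho/10$-net of $B_R$. Devote one stage to each point of this net, with that point as the target, and then pass to $R+1$.

Every $\theta$ now satisfies the hypothesis of Theorem 3.3, and $\ve_k\to0$. So $\hth_t\to\theta$ a.s.\ and $d(\theta)=0$, which is the expansion in \eqref{eff}. The normal limit follows from the central limit theorem for stationary ergodic square integrable martingale differences \cite{Bil}. To obtain \eqref{growth}, take $n_k$ so large that $\Lambda_t\ge L_k$ for all $t\ge n_k$. $\diamondsuit$

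\bigskip\noindent{\bf Proof of Theorem 3.2.}
(b) In a regular model, \eqref{ident} holds for every member of $\cS$ (Section 4.1). So we may place the components of $\vf$ at the head of the list $(g_j)$. Take $a(v)=\chi(v)(\one,0)$, where $\chi$ is a smooth cut-off equal to 1 near $B$. Then $ag=\vf$ near $B$. By the last paragraph of the proof of Lemma A1, there is $\rho$ such that $(R,\ve,a,\rho)$ is admissible for all small $\ve$.

Use this quadruple in every stage, and let the targets run cyclically through a finite $\rho/10$-net of $B$. As there are only finitely many targets, \eqref{thin} holds with $h_k=c_1\ve$, where $c_1>0$ depends on neither $k$ nor $\ve$. The gains $w_k'$ vanish near $B$. By Lemma 3.1(i), the procedure is therefore of class $C_1/\ve$ for some constant $C_1$. By Theorem 3.3, it is strongly consistent on $B$, and $\sup_Bd\le C\ve$. Take $\ve=C_1/\Lambda$.

\medskip
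(a) In this part, constants denoted by $C$ depend on neither $\Lambda$ nor the procedure. Choose a closed ball $U$ centred at $v_0$, contained in the interior of $B$, with $\theta_0\notin U$. Take it so small that the local statements in (M) hold on $U$, that $v_0$ is the only critical point of $\cL$ in $U$, and that $\max_{\partial U}\cL<\cL(v_0)$. Fix levels
$$\max_{\partial U}\cL<\lambda_1<\lambda_2<\cL(v_0).$$
The set $U_1=\{v\in U:\cL(v)>\lambda_1\}$ is a neighbourhood of $v_0$ at a positive distance from $\partial U$. Put
$$
b_t(v)=E_{\theta_0}\psi_t(v,X_1),\qquad b(v)=E_{\theta_0}\vf(v,X_1)=i^{-1}(v)\dot\cL^T(v).
$$
On $U$ the functions $b_t$ are $C\Lambda$-Lipschitz and $b$ is continuous. Moreover $\dot\cL b\ge0$ on $U$, and $\dot\cL b\ge c_0>0$ on $U\cap\{\lambda_1\le\cL\le\lambda_2\}$.

Let $\kappa\in(0,1)$ be a small constant, and put $\sigma=\kappa/\Lambda$ and $\bar d=\sup_Bd$. Suppose that $\bar d\le\kappa^2\sigma$, or else that $\psi_t$ does not depend on $t$ and $\bar d\le\kappa^2$. We show that the procedure is then inconsistent at $\theta_0$. This proves (a) with $c=\kappa^3$.

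By (M) and the Cauchy--Schwarz inequality, $|b_t(v)-b(v)|\le C\|\psi_t(v,\cdot)-\vf(v,\cdot)\|_v$ on $U$. Lemma A3, applied at each $v\in U$, gives
$$
\limsup_{n\to\infty}\ \sup_{v\in U}\ \frac1n\sum_{n<t\le2n}|b_t(v)-b(v)|^2\le C\bar d .
$$
The bound is uniform in $v$ because the averages are equicontinuous. Write $n^+=\lfloor(1+\sigma)n\rfloor$. It follows that for all large $n$,
\begin{equation}\label{window}
\sup_{v\in U}\sum_{n<t\le n^+}\frac1t\,|b_t(v)-b(v)|\le C\kappa\sigma .
\end{equation}
In the first case this is the Cauchy--Schwarz inequality. In the second case $|b_t-b|\le C\kappa$ for every $t$.

Take a large time $t_0$. Since $d(v_0)<\infty$, the estimator is consistent at $v_0$. Hence the event $\{\hth_{t_0}\in U_1\}$ has positive probability under $P^{v_0}$ and, by absolute continuity, under $P^{\theta_0}$. Under $P^{\theta_0}$, the martingale
$$
\sum_{t_0<s\le t}\frac1s\big\{\psi_s(\hth_{s-1},X_s)-b_s(\hth_{s-1})\big\}1_{\{\hth_{s-1}\in U\}}
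$$
has total conditional variance at most $C\Lambda^2/t_0$. By Doob's inequality, applied conditionally on $\cF_{t_0}$, there is an event of positive probability on which $\hth_{t_0}\in U_1$ and the norm of this martingale never exceeds $\kappa\sigma$. We work on this event.

Let $n\ge t_0$ and $\hth_n\in U_1$. For $n<t\le n^+$, up to and including the first exit from $U$, \eqref{window} gives
$$
\Big|\hth_t-\hth_n-b(\hth_n)\sum_{n<s\le t}\frac1s\Big|\le C\kappa\sigma+C\Lambda\sigma\max_{n\le s<t}|\hth_s-\hth_n| .
$$
Since $\Lambda\sigma=\kappa$ is small, this implies $|\hth_t-\hth_n|\le C\sigma\le C\kappa$. So no exit occurs. For large $t_0$, the sum of $1/s$ over $(n,n^+]$ differs from $\sigma$ by at most $\sigma^2\le\kappa\sigma$. Hence $|\hth_{n^+}-\hth_n-\sigma b(\hth_n)|\le C\kappa\sigma$, and by Taylor's formula
$$
\cL(\hth_{n^+})\ge\cL(\hth_n)+\sigma\,(\dot\cL b)(\hth_n)-C\kappa\sigma .
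$$
If $C\kappa<\min(c_0,\lambda_2-\lambda_1)$, this gives $\hth_{n^+}\in U_1$. By induction, the estimate stays in $U$ for all $t\ge t_0$, with positive probability. Since $\theta_0\notin U$, it is not consistent at $\theta_0$. $\diamondsuit$

\begin{rem}{\rm
If the components of $\vf$ belong to $\cS$, the gains in Theorem 3.1 can be chosen with $a_kg=\vf$ on $B_{R_k}$ and $h_k\to0$. Then for each fixed $v$, the function $\psi_t(v,\cdot)$ is exactly the one used in the likelihood recursion \eqref{ml}, except on a set of times of density zero.

The results are asymptotic. The search is exhaustive and the $n_k$ grow quickly, so we make no claim about moderate sample sizes.
}\end{rem}

\section{Special models and examples}

\subsection{The i.i.d.\ scheme}

\begin{cor}
For a regular i.i.d.\ model, the following statements are equivalent.
\begin{description}
\item[(I)] The map $\theta\mapsto Q_\theta$ is one-to-one.
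\item[(II)] Some procedure \eqref{rec} is strongly consistent and satisfies \eqref{eff}, for every $\theta$ and every initial value.
\end{description}
In (II), one can also impose \eqref{growth} for any $\Lambda_t\to\infty$.
\end{cor}

\noindent{\bf Proof.}
Clearly (II) implies (I). Assume (I). Regularity implies that $\theta\mapsto f(\theta,\cdot)$ is continuously differentiable in $L^1(\mu)$, with derivative $fl^T$, and that $i$ is continuous. So (A1) follows from Chebyshev's inequality.

Let $\{C_j\}$ be a countable algebra that generates the $\sigma$-field, and put
$$g_j(v,x)=1_{C_j}(x)-Q_v(C_j).$$
These functions belong to $\cS$, and (I) gives (A2). The span of the $g_j(\theta,\cdot)$ is dense among the centred functions in $L^2(Q_\theta)$, so its closure contains the components of the score. Finally, for any $g\in\cS$, differentiation of $\int g(v,x)f(v,x)\mu(dx)=0$ gives \eqref{ident}. Now apply Theorem 3.1. $\diamondsuit$

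\subsection{Markov processes}

Let $(X_t)$ be a stationary ergodic Markov process of order $q$ in a Euclidean space, with transition density $f(\theta,x\mid y)$. Here $y$ stands for $(X_{t-q},\dots,X_{t-1})$, whose law we denote by $\pi_\theta$. Let $l$ be the conditional score.

\begin{cor}
Suppose that (A1) holds, and that
\begin{description}
\item[(a)] $\sqrt{f(\theta,\cdot\mid y)}$ is differentiable in $\theta$ in $L^2(\mu)$, and both it and its derivative are continuous in $(\theta,y)$;
\item[(b)] $i(\theta)=Q_\theta(ll^T)$ is finite, continuous and non-singular;
\item[(c)] for $v\ne\theta$, the transition laws under $v$ and $\theta$ differ on a set of $y$ of positive $\pi_\theta$-measure.
\end{description}
Then the conclusion of Theorem 3.1 holds with $Z_t=(X_{t-q},\dots,X_t)$.
\end{cor}

\noindent{\bf Proof.}
Let the $g_j$ enumerate the functions
$$
1_D(y)\Big\{1_C(x)-\int_Cf(v,x'\mid y)\,\mu(dx')\Big\},
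$$
where $C$ and $D$ are bounded boxes with rational corners. By (a) and uniform continuity on compact sets, they belong to $\cS$ and satisfy \eqref{ident}. Boxes determine measures, so (c) gives (A2).

The functions $1_D(y)1_C(x)$ span a dense subspace of $L^2(Q_\theta)$. The $g_j(\theta,\cdot)$ are their orthogonal projections onto the space of functions with zero conditional mean given $y$. This space contains the components of $l$, which gives (A3). $\diamondsuit$

\medskip
For example, consider
$$X_t=\sin(\theta X_{t-1})+\xi_t,\qquad\theta\in\R,$$
where the $\xi_t$ are independent Student variables with $\alpha>2$ degrees of freedom and density $p_\alpha$. The transition density lies between $C^{-1}p_\alpha(x)$ and $Cp_\alpha(x)$. So the chain converges to equilibrium at a geometric rate, uniformly in $\theta$ and in the starting point. Its finite-step laws are continuous in $\theta$ in total variation, and (A1) follows. The information is a constant multiple of $E_\theta X_1^2\cos^2(\theta X_1)$, which is positive, finite and continuous. Conditions (a) and (c) are clear. Thus the frequency $\theta$ can be estimated efficiently, from any starting point, by a scalar recursion.

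\subsection{An explicit example}

Let the $X_t$ be i.i.d.\ with values $0,1,2$, and let
$$
f(\theta,x)=\frac13\Big\{1+r(\theta)\cos\Big(\theta-\frac{2\pi x}3\Big)\Big\},\qquad r(\theta)=\frac12+\gamma\arctan\theta,
$$
where $0<\gamma<1/4$. The probability vector is a one-to-one affine image of the point $r(\theta)(\cos\theta,\sin\theta)$, which moves along a spiral. So the model is regular and identifiable, and $\vf\in\cS$.

Since $r$ is positive and increasing, $Q_v$ is a convex combination of $Q_{v+\pi}$ and $Q_{v+2\pi}$. If \eqref{C1} held for every $\theta$, then $\psi_t(v,\cdot)$ would have a positive mean under both of these laws, and hence under $Q_v$. This contradicts unbiasedness. So no procedure satisfies \eqref{C1} for every $\theta$.

Next take $\theta_0=0$ and $B=[-7,7]$. For $\gamma=0$, the function $\cL$ has a non-degenerate maximum at $2\pi$. By the implicit function theorem, (M) holds for all small $\gamma>0$. For these $\gamma$, Theorem 3.2 shows that among procedures of class $\Lambda$ that are consistent on $B$, the infimum of $\sup_Bd$ is of exact order $1/\Lambda$. By Corollary 4.1, any unbounded growth of $\Lambda$ permits global convergence with full efficiency.

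\bigskip
\begin{center}{\large\bf APPENDIX A}\end{center}

\noindent{\bf Lemma A1.} {\it Suppose that (A1)--(A3) hold, $\ve\in(0,1]$ and $\ve\sup_{B_R}\tr i\le1/100$. Then there are $a$ and $\rho$ such that $(R,\ve,a,\rho)$ is admissible.}

\medskip\noindent{\bf Proof.}
For a constant matrix $a$, \eqref{ident} gives
$$
\|ag-\vf\|_\theta^2=\tr\{a\,Q_\theta(gg^T)\,a^T\}+2\tr\{a\,(Q_\theta\dot g)\,i^{-1}\}+\tr i^{-1},
$$
all functions being evaluated at $\theta$. This expression is continuous in $\theta$ and convex in $a$. By (A3), each point of $B_R$ has a neighbourhood on which some constant matrix makes it less than $\ve/4$. Take a finite subcover, and combine these matrices by a smooth compactly supported partition of unity on $B_R$. The resulting gain satisfies \eqref{adm1}.

The function $v\mapsto a(v)u(\theta,v)$ vanishes at $v=\theta$. Its derivative there is $-\one-Q_\theta\{(ag-\vf)l^T\}$, which is within $1/20$ of $-\one$. The derivative is jointly continuous in $(\theta,v)$, so \eqref{adm2} holds for some $\rho>0$. $\diamondsuit$

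\bigskip
For a gain $A$, let $\psi_t$ be given by \eqref{use}. Let $v_t$, $n\le t\le2n$, be the recursion \eqref{rec} started from a point $v_n$ at time $n$. Let $v(\tau)$ solve \eqref{ode} with $v(1)=v_n$. Define
\begin{align*}
e_n(A,\theta)={}&\sup_{v_n\in\R^m}\ \max_{n\le t\le2n}|v_t-v(t/n)|\\
&+\max_{n\le t\le2n}\Big|\frac1n\sum_{n<s\le t}\{\dot\psi_s(\theta,Z_s)-Q_\theta\dot\psi_s(\theta,\cdot)\}\Big| .
\end{align*}

\noindent{\bf Lemma A2.} {\it Under (A1), for every gain $A$, every $R$ and every $\omega>0$,}
$$
\sup_{\theta\in B_R}P^\theta\Big\{\sup_{n\ge n'}e_n(A,\theta)>\omega\Big\}\to0\qquad\mbox{\it as }n'\to\infty .
$$

\noindent{\bf Proof.}
Let $h$ be bounded and measurable, and put $h_s^{(k)}=k^{-1}\sum_{j=0}^{k-1}h(Z_{s+j})-Q_\theta h$. The averages over $s\le t$ of $h_s^{(k)}$ and of $h(Z_s)-Q_\theta h$ differ by at most $2k\sup|h|/t$. By the maximal ergodic inequality,
$$
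P^\theta\Big\{\sup_t\frac1t\sum_{s\le t}|h_s^{(k)}|>\delta\Big\}\le\delta^{-1}E_\theta|h_1^{(k)}| .
$$
By (A1), the right side tends to zero as $k\to\infty$, uniformly on $B_R$. So the strong law for $h$ holds uniformly on $B_R$.

Put $\Psi=Ag$. The entries of $\Psi(\tau,v,\cdot)$ and $\dot\Psi(\tau,v,\cdot)$ form a set $\mathcal H$ that is compact in the supremum norm. Approximating $\mathcal H$ by a finite net, we find that
$$
\alpha_n=\sup_{t\ge n}\ \sup_{h\in\mathcal H}\Big|\frac1t\sum_{s\le t}h(Z_s)-Q_\theta h\Big|\to0
$$
in probability, uniformly on $B_R$. For $h\in\mathcal H$, the sum of $h(Z_s)-Q_\theta h$ over any subinterval of $(n,2n]$ is at most $4n\alpha_n$ in absolute value.

Let $J\le n$, and split $(n,t]$ into at most $J$ intervals of length at most $\lceil n/J\rceil$. On each of them, $s/n$, $n/s$ and $v_{s-1}$ vary by at most $C/J$. The function $\Psi$ is Lipschitz in $(\tau,v)$, uniformly in $z$. Freezing these arguments on each interval gives
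$$
\Big|\sum_{n<s\le t}\frac1s\{\psi_s(v_{s-1},Z_s)-Q_\theta\psi_s(v_{s-1},\cdot)\}\Big|\le C(J^{-1}+J\alpha_n),
$$
uniformly in $v_n$. Since $\dot\Psi$ is Lipschitz in $\tau$, the same bound holds for the second term of $e_n$.

Apart from the displayed sum, $v_t$ is an Euler scheme with step $1/n$ for \eqref{ode}, whose right side is bounded and Lipschitz. Gronwall's inequality gives $e_n\le C(J^{-1}+J\alpha_n)$. As $\alpha_n$ is non-increasing, it remains to take $J$ large and then $n'$ large. $\diamondsuit$

\bigskip\noindent{\bf Lemma A3.} {\it In the setting of Theorem 3.2, there are positive constants $d_0$ and $C$, not depending on $\Lambda$, with the following property. If a procedure is of class $\Lambda$, $\theta$ is an interior point of $B$ and $d(\theta)\le d_0$, then}
$$
\limsup_{n\to\infty}\frac1n\sum_{n<t\le2n}\|\psi_t(\theta,\cdot)-\vf(\theta,\cdot)\|_\theta^2\le C\,d(\theta).
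$$

\noindent{\bf Proof.}
In this proof the $O$ and $o$ terms may depend on $\Lambda$, but $C$ does not. Write $f_v=f(v,\cdot)$ and $l=l(\theta,\cdot)$. Factorise $f_v-f_\theta$ as $(\sqrt{f_v}-\sqrt{f_\theta})(\sqrt{f_v}+\sqrt{f_\theta})$. Since $F\sqrt{f_v}$ is bounded in $L^2(\mu)$, regularity gives
\begin{multline*}
\int F\,|f_v-f_\theta-f_\theta\,l^T(v-\theta)|\,d\mu\\
\le o(|v-\theta|)+|v-\theta|\int F|l|\sqrt{f_\theta}\,\big|\sqrt{f_v}-\sqrt{f_\theta}\big|\,d\mu .
\end{multline*}
The last integral tends to zero as $v\to\theta$. Its part over $\{F\le M\}$ does so for each $M$, and the rest is at most $C\|l\,1_{\{F>M\}}\|_\theta$. Since $\int\psi_t(v,\cdot)f_v\,d\mu=0$, it follows that, uniformly in $t$,
$$
E_\theta\psi_t(v,X_1)=-D_t(v-\theta)+o(|v-\theta|),\qquad D_t=Q_\theta\{\psi_t(\theta,\cdot)\,l^T\}.
$$
Hence
$$
t\Delta_t=(t\one-D_t)\Delta_{t-1}+\psi_t(\theta,X_t)+\eta_t,
$$
where, for $\hth_{t-1}\in B$, the remainder $\eta_t$ has conditional mean $o(|\Delta_{t-1}|)$ and conditional variance $O(|\Delta_{t-1}|^2)$.

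Since $d(\theta)<\infty$, we have $\Delta_n=O_P(n^{-1/2})$. Consider the recursion on $(n,2n]$, stopped on leaving $B$. Its drift at time $t$ is $O(|\Delta_{t-1}|/t)$, and the maximum of its martingale part is $O_P(n^{-1/2})$. By Gronwall's inequality, $\max_{n\le t\le2n}|\Delta_t|=O_P(n^{-1/2})$.

For $n\le t\le2n$, define non-random matrices $G_t$ by
$$
G_{2n}=\one,\qquad(t-1)G_{t-1}=G_t(t\one-D_t).
$$
They are $O(1)$, uniformly in $n$ and $t$. So $\sum_{n<t\le2n}G_t\eta_t=o_P(\sqrt n)$. Multiply the equation for $t\Delta_t$ by $G_t$ and sum. This gives
$$
2n\Delta_{2n}-\sum_{t\le2n}\vf(\theta,X_t)=S_n+\sum_{n<t\le2n}\zeta_t+o_P(\sqrt n),
$$
where $S_n$ is a function of $X_1,\dots,X_n$ and $\zeta_t=G_t\psi_t(\theta,X_t)-\vf(\theta,X_t)$.

The $\zeta_t$ are centred, and are independent of each other and of $S_n$. They have a square integrable envelope, so Lindeberg's condition holds. Put $s_n^2=(2n)^{-1}\sum E_\theta|\zeta_t|^2$. The last display shows that $S_n/\sqrt{2n}$ is tight. Along a suitable subsequence, its right side divided by $\sqrt{2n}$ therefore converges in law to $S+\zeta$, where $\zeta$ is centred Gaussian, independent of $S$, and $E|\zeta|^2=\limsup s_n^2$. Thus
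$$\limsup_{n\to\infty}s_n^2\le E|S+\zeta|^2\le d(\theta).$$

Next, $E_\theta\{\zeta_t\,l^T(\theta,X_t)\}=G_tD_t-\one$, while the definition of $G_t$ gives
$$
t(\one-G_t)=\sum_{t<s\le2n}(G_sD_s-\one).
$$
By the Cauchy--Schwarz inequality, $|\one-G_t|\le Cs_n$. If $d_0$ is small, this is at most $1/2$ for large $n$. Finally,
$$\psi_t(\theta,X_t)-\vf(\theta,X_t)=G_t^{-1}\{\zeta_t+(\one-G_t)\vf(\theta,X_t)\},$$
so the average in the lemma is at most $Cs_n^2$. $\diamondsuit$

\end{document}
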